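# How Many Sources Determine the Diffusion Coefficient of a Fractional Elliptic Equation on a Metric Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which experiments determine every log-diffusion coefficient $u$ in the equation $(\kappa^2-\nabla\cdot(e^u\nabla))^\beta p=f$ on a compact metric graph. Sources are bounded, and coefficients are absolutely continuous on each edge, with jumps allowed at vertices. For trees and $1<\beta\le2$, we prove that a single source determines every coefficient if and only if the tree is an interval and the source is monotone and nonconstant. On all other trees, exactly two sources are needed in this range. The necessity of the single-source condition holds for every $\beta>1$, and when the condition fails, uniqueness fails on an open set of coefficients. On arbitrary compact metric graphs, two explicit sources suffice for $1<\beta<2$, and three suffice for $\beta\geq2$. We also obtain a weighted global Lipschitz stability estimate on the interval and consequences for posterior consistency.

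## 1 Introduction

Bolin, Li and Sanz-Alonso [3] formulated the Bayesian recovery of $u$ from noisy values of the solution of

$$\big(\kappa^2-\nabla\cdot(e^u\nabla)\big)^\beta p=f,\qquad \beta\ge1,\tag{1.1}$$

on a compact metric graph. They proved that the posterior is well defined and stable in the data. They also pointed out that this does not imply identifiability, and left consistency open. Consistency was likewise left open for spectral fractional equations on Euclidean domains in [8].

The source must be chosen before $u$ is known. We therefore ask which sources determine *every* coefficient, and how many are needed. For $\beta=1$ on a tree, the flux $e^up'$ is obtained by integrating the data, and any source that is constant on no interval will do. For $\beta>1$, the flux depends on $u$ through a further solution operator, and the answer changes completely.

- On a tree, a single bounded source can work only if the tree is an interval and the source is monotone and nonconstant.
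- Every such source does work when $1<\beta\le2$ or $\beta=3$.
- On any compact metric graph, three explicit sources work, and two of them are enough when $\beta<2$.

These statements concern coefficients that are absolutely continuous on each edge. For the order $\beta=3/2$ used in the experiments of [3], they give the exact number of sources on every tree.

For $\beta=1$ on Euclidean domains, uniqueness and stability from interior data are studied in [4, 19], and posterior consistency in [11]. For spectral fractional operators, [18] studies regularized recovery of a reaction coefficient. Results with one or few measurements in other models include potentials from exterior data [10], diffusivities from a final state [14, 15], and analytic problems with random measurements [1]. We know of no earlier characterization of the sources that determine every coefficient in (1.1) for any $\beta>1$.

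Our uniqueness proof for monotone sources rests on a maximum principle that couples the positive and negative parts of a continuum of resolvent differences. Our non-uniqueness proof finds a fold in a chain of two or three resistors and transfers it to bounded coefficients. Several tools have precedents. Atomic coefficients, degree theory and gamma times were used in [6, 17] to prove existence of diffusions with a given marginal. The argument for $\beta=3$ is modeled on uniqueness for one-dimensional predator–prey systems [16]. The use of quotients of solutions is inspired by [2], and that of a single multiscale source by [13].

Section 2 collects background, and Section 3 formulates the problem. Section 4 states and proves the results. Section 5 lists the remaining questions.

## 2 Background

### 2.1 Metric Graphs and Function Spaces

Let $\Gamma$ be a connected compact metric graph, with each edge $e$ identified with $[0,\ell_e]$. Define

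$$\mathcal U=\bigoplus_e W^{1,1}(e),\qquad \mathcal X=\bigoplus_e C(e).$$

The space $\mathcal U$ contains $H^1(\Gamma)$, whose elements are edgewise $H^1$ and continuous at the vertices.

On a tree, we remove vertices of degree two, choose a leaf as root, and orient the edges away from it. Let $\Gamma_x$ be the part of the tree beyond $x$, and let $d(x)$ be the distance from $x$ to the nearest leaf. For $g$ in the space $L^2_0(\Gamma)$ of mean-zero functions, set

$$Sg(x)=\int_{\Gamma_x}g .$$

Then $(Sg)'=-g$ on each edge, and $Sg$ vanishes at the leaves.

### 2.2 Fractional Operators and Fluxes

For $u\in L^\infty(\Gamma)$, write $a=e^u$ and $\rho=e^{-u}$. Let $A=A_u$ be the self-adjoint operator associated with the form $\int a\,y'z'$ on $H^1(\Gamma)$. It carries the standard Kirchhoff conditions. Since $\kappa^2+A_u=\kappa^2(1+A_{u-2\log\kappa})$, we take $\kappa=1$ without loss of generality and put $\mathcal L=1+A$.

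The *flux* of a function $y$ is $ay'$. On a tree, it equals $SAy$ for $y\in D(A)$. Given a source $f$, we write

$$p=\mathcal L^{-\beta}f,\qquad q=\mathcal L^{1-\beta}f,\qquad J=ap',\qquad Q=aq',$$

the last when $q$ is absolutely continuous. Then

$$J'=p-q,\qquad J''=(J-Q)/a .\tag{2.1}$$

A tilde marks the same objects for a second coefficient $\tilde u$.

For $0<\gamma\le1$, we use the representation

$$(1+z)^{-\gamma}=\int_{[1,\infty)}\frac{\nu(d\lambda)}{\lambda+z},\qquad z\ge0.\tag{2.2}$$

Here $\nu(d\lambda)=\pi^{-1}\sin(\pi\gamma)(\lambda-1)^{-\gamma}d\lambda$ if $\gamma<1$, and $\nu=\delta_1$ if $\gamma=1$. The operators $e^{-tA}$, $\lambda(\lambda+A)^{-1}$ and $\mathcal L^{-\gamma}$ are contractions on $L^1$ and on $L^\infty$.

## 3 Inverse Problem Formulation

### 3.1 Determining Sources

Let $\mathcal F_f(u)=(1+A_u)^{-\beta}f$ be the forward map.

**Definition 3.1.** A finite family of sources in $L^\infty(\Gamma)$ is *determining* if any $u,\tilde u\in\mathcal U$ with $\mathcal F_f(u)=\mathcal F_f(\tilde u)$ for all $f$ in the family coincide. We write $N(\Gamma,\beta)$ for the least size of a determining family.

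We will use the following three sources, defined on each edge in its coordinate $t$:

$$f_1(t)=t,\qquad f_2(t)=t^2,\qquad f_*(t)=\sum_{k\ge1}k^{-2}\cos(2^kt).$$

### 3.2 Prior and Posterior Distributions

Let $\mu_0$ be the Whittle–Matérn prior of [3] with $\alpha>3/4$. It is a Gaussian measure on $H^1(\Gamma)$, and it has full support because its Cameron–Martin space is dense. Let $\mu_0^R$ be $\mu_0$ conditioned on the closed ball $B_R$ of $H^1(\Gamma)$.

One observation consists of a uniformly distributed point of $\Gamma$ and the values there of the solutions for all sources in the family, each with independent standard Gaussian noise. Denote its law by $P_u$. The posterior is *consistent at $u_0$* in a given norm if, under independent sampling from $P_{u_0}$, its mass on every ball around $u_0$ tends to one almost surely.

## 4 Identifiability Theory

### 4.1 Main Results

**Theorem 4.1 (A Single Source).** *Let $\Gamma$ be a tree, $f\in L^\infty(\Gamma)$ and $\beta>1$.*

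*(i) Suppose that $\Gamma$ is an interval and $f$ is monotone and nonconstant. If $\beta\le2$ or $\beta=3$, then $\mathcal F_f$ is injective on $L^\infty(\Gamma)$. If $\beta\le2$, and either $\beta\ge3/2$ or $f\in H^1(\Gamma)$, then*

$$\|d\,(u-\tilde u)\|_{L^2}\le C\,\|\mathcal F_f(u)-\mathcal F_f(\tilde u)\|_{H^1}\tag{4.1}$$

*whenever $\|u\|_\infty,\|\tilde u\|_\infty\le M$, with $C=C(M,f,\beta,\Gamma)$.*

*(ii) For every other pair $(\Gamma,f)$, there are $c>0$ and an open set $\mathcal O\subset L^\infty(\Gamma)$ meeting $H^1(\Gamma)$ with the following property. For each $u\in\mathcal O$ there is $\tilde u$ such that*

$$\mathcal F_f(\tilde u)=\mathcal F_f(u),\qquad \tilde u-u\in\mathcal U,\qquad \|\tilde u-u\|_\infty\ge c .$$

*If $\beta\ge3/2$, then $\tilde u-u$ is $H^1$ on each edge.*

**Theorem 4.2 (Two or Three Sources).** *Let $\Gamma$ be any connected compact metric graph, let $u,\tilde u\in\mathcal U$, and let $I$ be an open subinterval of an edge.*

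*(i) If $1<\beta<2$ and $\mathcal F_f(u)=\mathcal F_f(\tilde u)$ on $I$ for $f\in\{f_1,f_*\}$, then $u=\tilde u$ on $I$.*

*(ii) If $\beta\ge2$ and $\mathcal F_f(u)=\mathcal F_f(\tilde u)$ on $I$ for $f\in\{f_1,f_2,f_*\}$, then $u=\tilde u$ on $I$.*

*(iii) If $\beta=2$ and $\Gamma$ is a tree, then $\{f_1,f_2\}$ is determining.*

The proofs occupy Subsections 4.2–4.4. Together, the two theorems give the following count.

**Corollary 4.3 (Number of Sources).** *On every connected compact metric graph, $N(\Gamma,\beta)\le3$ for all $\beta>1$. If $\Gamma$ is a tree and $1<\beta\le2$, then*

$$N(\Gamma,\beta)=\begin{cases}1,&\text{if }\Gamma\text{ is an interval},\\ 2,&\text{otherwise}.\end{cases}$$

**Corollary 4.4 (Posterior Consistency).** *(i) If the sources are determining, then for every $R>0$ the posterior under $\mu_0^R$ is consistent in $L^\infty$ at every $u_0\in B_R$. The posterior under $\mu_0$ is consistent in $H^1$ at $\mu_0$-almost every $u_0$.*

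*(ii) For a single bounded source on an interval and $3/2\le\beta\le2$, the first conclusion of (i) holds if and only if the source is monotone and nonconstant.*

*Proof.* We use two classical results [9, Chapter 6]. Doob's theorem gives consistency at prior-almost every parameter of an identifiable model with Polish parameter and sample spaces. This proves the second assertion of (i).

Schwartz's theorem says that the posterior concentrates on weak neighborhoods of $P_{u_0}$ if all Kullback–Leibler neighborhoods of $P_{u_0}$ have positive prior mass. This condition holds here: $\mu_0^R$ has support $B_R$, and $\mathcal F_f:L^\infty\to L^2$ is continuous by norm resolvent continuity. The map $u\mapsto P_u$ is a continuous injection on $B_R$, which is compact in $L^\infty$. Its inverse is therefore continuous, and the first assertion follows.

Sufficiency in (ii) follows from Theorem 4.1(i). For any other source, Theorem 4.1(ii) gives two distinct elements of some $B_R$ with the same law. No posterior is consistent at both. ∎

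**Remark 4.5 (Scope).** On a tree with a branching vertex, the coefficient $\tilde u$ in Theorem 4.1(ii) may jump at that vertex. The lower bound in Corollary 4.3 therefore concerns $\mathcal U$, and we do not assert it for the smaller class $H^1(\Gamma)$. All the uniqueness statements apply to $H^1(\Gamma)$.

### 4.2 Uniqueness for Monotone Sources

Let $\Gamma=[0,\ell]$. After changing sign and subtracting a constant, we may assume that $f$ is nondecreasing with mean zero.

We begin with a positivity property. Let $g$ be bounded, nondecreasing and nonconstant, with mean zero. The flux $\alpha$ of $y=(\lambda+A)^{-1}g$ satisfies

$$\alpha=S(g-\lambda y),\qquad -\alpha''+\lambda\rho\alpha=g',\qquad \alpha(0)=\alpha(\ell)=0.\tag{4.2}$$

The Green function of this problem lies between $cG_0$ and $G_0$. Here $G_0$ is the Dirichlet Green function of $-\partial^2$, and $c>0$ depends only on $\ell$ and an upper bound for $\lambda\rho$. Hence $cSg\le\alpha\le Sg$. The function $Sg$ is concave, Lipschitz and nonzero, so $\alpha$ is comparable to $d$. In particular, $y$ is increasing.

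*Proof of Theorem 4.1(i) for $1<\beta\le2$.* Take $\gamma=\beta-1$ in (2.2). Let $y^\lambda=(\lambda+A)^{-1}f$ have flux $\alpha^\lambda$, and put

$$h=\rho-\tilde\rho,\qquad w^\lambda=S(y^\lambda-\tilde y^\lambda).$$

We have $-(Sy^\lambda)''=\rho\alpha^\lambda$ and $\alpha^\lambda-\tilde\alpha^\lambda=-\lambda w^\lambda$. Thus

$$-(w^\lambda)''+\lambda\rho w^\lambda=h\tilde\alpha^\lambda.\tag{4.3}$$

Define

$$P_\pm=\int (w^\lambda)_\pm\,\nu(d\lambda),\qquad W=P_+-P_-=S(q-\tilde q).$$

Since $|w^\lambda|\le C/\lambda$, the functions $P_\pm$ are continuous and vanish at both endpoints.

The flux $\tilde Q=\int\tilde\alpha^\lambda\nu(d\lambda)$ is integrable, because $\int\tilde\rho\tilde\alpha^\lambda\le2\|f\|_\infty/\lambda$. Restricting the integral to $\lambda\le2$ shows that $\tilde Q\ge c\,d$. Applying (4.2) with $g=\tilde q$ then gives $\tilde J\ge c\,d$, with $c=c(M,f,\beta,\ell)$.

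Let $\Delta=p-\tilde p$ and $\zeta=\Delta'+\rho S\Delta$. From $J=S(q-p)$ and $\Delta'=\rho J-\tilde\rho\tilde J$, we obtain

$$h\tilde J=\zeta-\rho W.\tag{4.4}$$

Kato's inequality applied to (4.3) gives $-((w^\lambda)_\pm)''\le h_\pm\tilde\alpha^\lambda$ in distributions. Integrating in $\lambda$ and using (4.4), we find

$$-P_\pm''\le b\,(P_\mp-P_\pm)_++\tilde Q|\zeta|/\tilde J,\qquad b=\rho\tilde Q/\tilde J\in L^1_{\rm loc}(0,\ell).\tag{4.5}$$

Let $Z=G_0(\tilde Q|\zeta|/\tilde J)$. Since $G_0(x,z)\le d(z)$ and $\zeta$ is bounded, $Z$ is continuous and $0\le Z\le C\int\tilde Q|\zeta|$.

We claim that $P_\pm\le Z$. Otherwise,

$$\Lambda=\max_{[0,\ell]}\max(P_+-Z,\;P_--Z)>0.$$

By symmetry, assume that this value is attained by $P_+-Z$, necessarily at an interior point $x_0$. The function $X=\Lambda-P_++Z$ is nonnegative, vanishes at $x_0$, and dominates $P_--P_+$. Hence (4.5) gives $X''\le bX$.

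In particular, $X'$ has one-sided limits and can only jump downward. As $x_0$ is a minimum, both one-sided derivatives vanish there. Therefore

$$0\le X(x)\le\Big|\int_{x_0}^x|x-z|\,b(z)X(z)\,dz\Big|.$$

Gronwall's inequality forces $X\equiv0$, contradicting $X(0)\ge\Lambda$. This proves the claim.

It follows that $|W|\le Z$, and (4.4) yields

$$\|d\,h\|_{L^2}\le C\Big(\|\zeta\|_{L^2}+\int\tilde Q|\zeta|\Big).$$

If $\Delta=0$, then $h=0$, which proves injectivity. If $\beta\ge3/2$ or $f\in H^1$, spectral calculus bounds $\tilde q$ in the form domain $H^1$. Then $\|\tilde Q\|_{L^2}\le C$, and (4.1) follows. ∎

*Proof of Theorem 4.1(i) for $\beta=3$.* Let $w_k=S(\mathcal L^{-k}f-\tilde{\mathcal L}^{-k}f)$, and let $\tilde\alpha_k$ be the flux of $\tilde{\mathcal L}^{-k}f$. As in (4.3),

$$-w_k''+\rho w_k=\rho w_{k-1}+h\tilde\alpha_k,\qquad k=1,2,3,\qquad w_0=0.$$

Equal solutions give $w_3=0$, and hence $h=-\rho w_2/\tilde\alpha_3$. The functions $b_k=\rho\tilde\alpha_k/\tilde\alpha_3$ are positive and bounded. Let $G_1$ and $G_2$ be the Dirichlet Green operators with potentials $\rho$ and $\rho+b_2$. The first two equations become

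$$(\mathrm{id}+K)w_2=0,\qquad K=G_2\,\rho\,G_1\,b_1 .$$

Green functions of positive Sturm–Liouville operators are totally nonnegative, meaning that all their minors at increasingly ordered points are nonnegative [7]. By the Cauchy–Binet formula, the kernel of $K$ has the same property. Every term in the Fredholm expansion of $\det(\mathrm{id}+K)$ is therefore nonnegative, and this determinant is at least one. Thus $w_2=0$ and $h=0$. ∎

### 4.3 Non-uniqueness for All Other Sources

If $f$ is constant, then $\mathcal F_f$ is constant and Theorem 4.1(ii) is immediate. We therefore assume that $f\neq0$ has mean zero.

#### 4.3.1 Concentrated Resistances

We regard $\rho$ as the measure $e^{-u}dx$. We also allow atomic measures $\sum_{i=1}^n\sigma_i\delta_{x_i}$, where $\sigma_i\ge0$ and $x_1,\dots,x_n$ are interior points of edges, in order along a path from the root. Such a measure is identified with the vector $\sigma$. In both cases, define $B_\rho$ on $L^2_0$ by

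$$\langle B_\rho g,h\rangle=\int Sg\,Sh\,d\rho .$$

The derivative of $B_\rho g$ is the measure $(Sg)\rho$. For $\rho=e^{-u}dx$, we have $B_\rho=A_u^{-1}$ on $L^2_0$.

Let $\mathcal P_t$ be the function $b\mapsto e^{-t/b}$ of $B_\rho$, with value zero at $b=0$. For a density, this is the heat semigroup. For atoms of positive mass, the points $x_i$ cut $\Gamma$ into cells $\Gamma_0,\dots,\Gamma_n$ of lengths $m_i$. The function $\mathcal P_tf$ is then constant on each cell. Its values solve

$$m_i\dot z_i=\frac{z_{i+1}-z_i}{\sigma_{i+1}}-\frac{z_i-z_{i-1}}{\sigma_i},\qquad z_i(0)=c_i:=\frac1{m_i}\int_{\Gamma_i}f,\tag{4.6}$$

with missing terms omitted. An atom of zero mass merges two cells. In all cases, $\|\mathcal P_tf\|_\infty\le\|f\|_\infty$.

Let $\omega$ be the probability density proportional to $t^{\beta-1}e^{-t}$, and define

$$p_\rho=\int_0^\infty\omega(t)\mathcal P_tf\,dt,\qquad g_\rho=\int_0^\infty\omega'(t)\mathcal P_tf\,dt,\qquad J_\rho=Sg_\rho,\qquad j_\rho=J_\rho/d .$$

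For a density, $p_\rho=\mathcal F_f(u)$. Since $\beta>1$, we have $\omega(0)=0$ and $\omega'\in L^1$. Integration by parts gives $p_\rho=B_\rho g_\rho$, so

$$dp_\rho=J_\rho\,d\rho.\tag{4.7}$$

**Lemma 4.6.** *(a) The functions $J_\rho$ are uniformly Lipschitz on each edge, and $\rho\mapsto J_\rho\in\mathcal X$ is continuous for weak convergence of measures.*

*(b) If $\rho_k$ converges weakly to an atomic measure $\sigma$, then $j_{\rho_k}\to j_\sigma$ in $\mathcal X$.*

*(c) For densities bounded by a fixed constant, the functions $j_\rho$ belong to $\mathcal U$ and form a relatively compact subset of $\mathcal X$. They are edgewise $H^1$ if $\beta\ge3/2$.*

*Proof.* We have $\|g_\rho\|_\infty\le\|\omega'\|_{L^1}\|f\|_\infty$. Since $S:L^2_0\to\mathcal X$ is compact, $B_\rho$ depends continuously on $\rho$ in operator norm. The formula $g_\rho=B_\rho^{\beta-1}(1+B_\rho)^{-\beta}f$ now proves (a).

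Next, $\mathcal P_tf=B_\rho h_t$ with $\|h_t\|_{L^2}\le\|f\|_{L^2}/t$. The oscillation of $\mathcal P_tf$ on an interval $I$ is thus at most $C\min(1,\rho(I)/t)$. For fixed $0<\theta<\min(1,\beta-1)$, integration gives

$$\operatorname{osc}_Ig_\rho\le C\rho(I)^\theta .$$

At a small distance $x$ from a leaf, $j_\rho(x)=\pm x^{-1}\int_0^xg_\rho$. In (b), the mass of a fixed neighborhood of each leaf tends to zero, and so does the oscillation of $j_{\rho_k}$ there. Together with (a), this proves (b).

In (c), the same formula gives $|j_\rho'|\le Cd^{\theta-1}$, which proves the first assertion. If $\beta\ge3/2$, then $g_\rho=A\mathcal L^{-\beta}f\in H^1(\Gamma)$, and Hardy's inequality gives the second. ∎

For atomic measures, the data are encoded by the jumps

$$V(\sigma)=\big(\sigma_iJ_\sigma(x_i)\big)_{i=1}^n .$$

The next result transfers non-uniqueness for $V$ to bounded coefficients.

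**Proposition 4.7 (Persistence).** *Let $\sigma^0\in(0,\infty)^n$ and $v=V(\sigma^0)$. Let $\Omega$ be open and bounded, with $\overline\Omega\subset(0,\infty)^n\setminus\{\sigma^0\}$. Suppose that*

- *$v\notin V(\partial\Omega)$ and $\deg(V,\Omega,v)\neq0$;*
- *$j_\sigma j_{\sigma^0}>0$ on every closed edge, for each $\sigma\in\Omega$ with $V(\sigma)=v$.*

*Then the conclusion of Theorem 4.1(ii) holds.*

*Proof.* By excision, we may assume that the sign condition holds throughout $\overline\Omega$. Define

$$R(\sigma)=\frac{j_{\sigma^0}}{j_\sigma},\qquad \Pi r=\big(\sigma^0_i\,r(x_i)\big)_{i=1}^n,\qquad T_\rho r=\frac{j_\rho}{j_{r\rho}} .$$

Choose $K$ so that $2/K\le R(\sigma)\le K/2$ and $|j_\sigma|\ge2/K$ on $\overline\Omega$. Let $U$ be a union of small closed intervals around the points $x_i$. By Lemma 4.6(a), there is $K'$ such that any quotient $j_\rho/j_{\rho'}$ with $|j_{\rho'}|\ge1/K$ is $K'$-Lipschitz on each interval of $U$. Put

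$$\mathcal C=\{r\in\mathcal X:\ 1/K\le r\le K,\ r\text{ is }K'\text{-Lipschitz on each interval of }U\},$$

and $\mathcal W=\{r\in\mathcal C:\Pi r\in\Omega\}$. The set $\mathcal C$ is closed and convex, and $\mathcal W$ is relatively open in it.

If $\rho_k\to\sigma^0$ weakly and $r_k\in\overline{\mathcal W}$, then $r_k\rho_k-\Pi r_k\to0$ weakly. By Lemma 4.6(b) and compactness of $\overline\Omega$, we get $j_{r\rho}\to j_{\Pi r}$ and $T_\rho r\to R(\Pi r)$ as $\rho\to\sigma^0$, uniformly in $r\in\overline{\mathcal W}$. Thus $T_\rho$ maps $\overline{\mathcal W}$ into $\mathcal C$ for every density $\rho$ close enough to $\sigma^0$. It is continuous and compact by parts (a) and (c) of the lemma.

We use the fixed point index for compact maps on convex sets, with its existence, homotopy and commutativity properties [12, §12]. Observe that

$$\big(\sigma-\Pi R(\sigma)\big)_i=\frac{V_i(\sigma)-v_i}{J_\sigma(x_i)} .$$

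Consequently, $R\circ\Pi$ has no fixed point on the relative boundary of $\mathcal W$. By commutativity, its index equals

$$\deg(\mathrm{id}-\Pi\circ R,\Omega,0)=\pm\deg(V,\Omega,v)\ne0 .$$

By compactness, $\|r-R(\Pi r)\|_\infty$ is bounded below on that boundary. The linear homotopy then shows that $T_\rho$ has a fixed point $r\in\mathcal W$ for every density $\rho$ in a weakly open neighborhood of $\sigma^0$.

Let $\mathcal O$ consist of those $u$ for which $e^{-u}dx$ lies in this neighborhood. It is open in $L^\infty$. Smoothing the atoms and adding a small positive constant shows that it meets $H^1(\Gamma)$.

For $u\in\mathcal O$, the fixed point satisfies $r\rho J_{r\rho}=\rho J_\rho$. By (4.7), the mean-zero solutions for $u$ and for $\tilde u=u-\log r$ coincide. Lemma 4.6(c) gives the stated regularity of $\log r$. Finally, $\Pi r\in\Omega$ and $\sigma^0\notin\overline\Omega$ bound $\|\log r\|_\infty$ from below. ∎

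#### 4.3.2 A Fold with Two or Three Resistors

Write $\bar c=(m_1c_1+m_2c_2)/(m_1+m_2)$ for the average of $f$ on $\Gamma_1\cup\Gamma_2$.

**Lemma 4.8.** *Suppose that $\Gamma$ has a branching vertex, or that $\Gamma$ is an interval and $f$ is not monotone. One can choose the sign of $f$, the root, and $n\in\{2,3\}$ points $x_i$ so that*

$$c_1>c_2,\qquad c_0<\bar c,\qquad\text{and}\qquad \bar c<c_3\ \text{ if }n=3.\tag{4.8}$$

*If $\Gamma$ has a branching vertex, one can take $n=2$.*

*Proof.* Consider a vertex of degree at least three. We first find disjoint subtrees $E$ and $F$, lying in different branches at this vertex and each cut off by one point, such that

$$\int_Ef\ne0,\qquad \int_Ef\cdot\int_Ff\ge0 .$$

If the integrals over the full branches do not all vanish, two full branches have this property, since there are at least three. Otherwise, as $f\ne0$, some point cuts off a subtree $E$ of one branch with nonzero integral. We then take $F$ to be another full branch.

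Choose the sign of $f$ so that $\int_Ef<0$, and place the root in $E$. Let $\Gamma_0=E$ and $\Gamma_2=F$, and let $\Gamma_1$ be the remainder. Then $c_0<0<\bar c$ and $c_2\le0<c_1$. The strict inequalities (4.8) survive a small displacement of the cut points into the interiors of edges.

On an interval, let $\Phi(x)=\int_0^xf$, and choose the sign so that $\Phi$ is negative somewhere. Since $f$ is not monotone, $\Phi$ exceeds its convex envelope at some point $x_2$. Let $[x_1,x_3]$ be the maximal interval around $x_2$ on which the envelope is affine. It is not all of $[0,\ell]$, and $\Phi$ touches the envelope at both of its ends.

The number $\bar c$ is the slope of this affine piece, so convexity and maximality give (4.8). If $x_3=\ell$, we omit it and take $n=2$. If $x_1=0$, we reduce to that case by replacing $f(x)$ with $-f(\ell-x)$. ∎

The idea is now as follows. The initial jump across $x_2$ is negative. If $\sigma_2$ is small, this jump relaxes quickly, and the slow flow through the other resistors makes it positive. The observed jump therefore tends to zero as $\sigma_2\to0$, is positive for small $\sigma_2$, and is negative for larger $\sigma_2$. Small positive values are attained twice.

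*Proof of Theorem 4.1(ii).* Choose points as in Lemma 4.8, and set $\eta_i=1/\sigma_i$ for $i\ne2$. Let $z^\circ$ solve (4.6) with $\eta=0$. Its outer components are constant, and

$$c_2\le z_2^\circ(t)<\bar c<z_1^\circ(t)\le c_1 .$$

Duhamel's formula and contractivity give $|z(t)-z^\circ(t)|\le C|\eta|t$, uniformly in $\sigma_2>0$.

Let $p_i$ be the value of $p_\sigma$ on $\Gamma_i$. Define

$$Y_1=p_0-c_0,\qquad Y_2=p_2-p_1=\sigma_2J_\sigma(x_2),\qquad Y_3=c_3-p_3\quad(\text{if }n=3).$$

Since $\sum m_ip_i=0$, the vector $Y$ is an invertible affine function of $V$. For $i\ne2$, (4.6) shows that $Y_i$ is a fixed positive multiple of

$$\eta_i\int_0^\infty\omega(t)\int_0^t(z_i-z_{i-1})(s)\,ds\,dt,$$

while $J_\sigma(x_i)=\eta_i(p_i-p_{i-1})$. By (4.8), there is $K\ge1$ such that, for all small $\eta$ and all $\sigma_2$,

$$\eta_i/K\le Y_i\le K\eta_i,\qquad J_\sigma(x_i)\ge\eta_i/K\qquad(i\ne2).\tag{4.9}$$

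Let $D$ be the box $\varepsilon/(2K)\le\eta_i\le2K\varepsilon$. Take $\varepsilon$ so small that (4.9) holds on $D$, and that $Y_2<0$ whenever $\eta\in D$ and $\sigma_2=1$.

At $\sigma_2=0$, the function $g_\sigma$ is constant on $\Gamma_1\cup\Gamma_2$. Hence

$$J_\sigma(x_2)=\frac{m_2J_\sigma(x_1)+m_1J_\sigma(x_3)}{m_1+m_2},$$

where $J_\sigma(x_3)$ is read as zero if $n=2$. By Lemma 4.6(a), there is $s_1\in(0,1)$ such that, for $\eta\in D$ and $\sigma_2\le s_1$,

$$J_\sigma(x_2)>0,\qquad\text{and}\qquad J_\sigma(x_2)<J_\sigma(x_1)\ \text{ if }n=2.\tag{4.10}$$

Choose $w>0$ smaller than both $s_1\varepsilon/(2K^2)$ and the minimum of $Y_2$ on $D\times\{s_1\}$. Then choose $s_0\in(0,s_1)$ with $Y_2<w$ on $D\times\{s_0\}$.

On each of the boxes $D\times[s_0,s_1]$ and $D\times[s_1,1]$, the functions $Y_2-w$ and $Y_i-\varepsilon$, $i\neq2$, have opposite signs on the corresponding pairs of opposite faces. The system $Y_2=w$, $Y_i=\varepsilon$ therefore has degree $\pm1$ in both boxes. Let $\sigma^0$ be a solution in the first box, and let $\Omega$ be the interior of the second, expressed in the variables $\sigma$.

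It remains to check the sign condition. Solutions in the second box also satisfy (4.10), because

$$0<J_\sigma(x_2)=w/\sigma_2<\varepsilon/(2K^2)\le J_\sigma(x_1).$$

Along the path from the root to $x_n$, the flux is monotone within each cell. It is thus positive except at the root, where it vanishes linearly. Off this path, $J_\sigma(x)=g_i|\Gamma_x|$, where $g_i$ is the value of $g_\sigma$ on the cell containing $x$. We have $g_0<0$ and $g_n>0$. A middle cell can have side branches only if $n=2$, and then $g_1>0$ by (4.10).

Thus $j_\sigma$ vanishes nowhere and has the same signs for all solutions in both boxes. Proposition 4.7 completes the proof. ∎

### 4.4 Uniqueness for Two or Three Sources

#### 4.4.1 Local Regularity

On an open subinterval $I$ of an edge, let $\tau y=-(ay')'$. Set

$$\mathcal D^0(I)=L^2_{\rm loc}(I),\qquad \mathcal D^{k+1}(I)=\{y\in H^1_{\rm loc}(I):\tau y\in\mathcal D^k(I)\},\qquad \mathcal D^\infty(I)=\bigcap_k\mathcal D^k(I).$$

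Induction shows that, for $k\ge1$,

$$\mathcal D^k(I)=H^{2k}_{\rm loc}(I)\qquad\text{if }a\in H^{2k-1}_{\rm loc}(I).\tag{4.11}$$

By a *symbol* we mean a smooth, real, even function $m$ satisfying $|m^{(j)}(\xi)|\le C_j(1+|\xi|)^{-b-j}$ for some $b>0$ and all $j$. It is *elliptic* if also $|m(\xi)|\ge c|\xi|^{-b}$ for large $|\xi|$.

**Lemma 4.9 (Locality).** *Let $m$ be a symbol and $g\in L^2(\Gamma)$.*

*(a) Modulo $\mathcal D^\infty(I)$, the restriction of $m(\sqrt A)g$ to $I$ depends only on $a|_I$ and $g|_I$, and not on the ambient graph.*

*(b) If $g\in\mathcal D^k(I)$, then $m(\sqrt A)g\in\mathcal D^k(I)$.*

*(c) If $m$ is elliptic and $m(\sqrt A)g\in\mathcal D^\infty(I)$, then $g\in\mathcal D^\infty(I)$.*

*Proof.* We use the finite propagation method of [5]. The Fourier transform $\hat m$ is integrable, and agrees with a Schwartz function outside any neighborhood of zero. A smooth even cutoff in

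$$m(\sqrt A)=\frac1{2\pi}\int\hat m(t)\cos(t\sqrt A)\,dt$$

gives $m(\sqrt A)=M_\delta+R_\delta$. Here $M_\delta$ involves only $|t|\le\delta$, and $R_\delta$ maps $L^2$ into $\bigcap_kD(A^k)$. Waves travel with speed at most $\|a\|_\infty^{1/2}$. For $I'\Subset I$ and small $\delta$, the restriction $M_\delta g|_{I'}$ therefore depends only on $a|_I$ and $g|_I$. This proves (a).

For (b), take $I'\Subset I''\Subset I$. If $\varphi\in D(A)$ is supported in $I'$ and $\delta$ is small, then $M_\delta\varphi\in D(A)$ is supported in $I''$. For $g\in\mathcal D^1(I)$, it follows that

$$\langle M_\delta g,A\varphi\rangle=\langle g,AM_\delta\varphi\rangle=\langle M_\delta(1_{I''}\tau g),\varphi\rangle .$$

The adjoint of a minimal Sturm–Liouville operator is the maximal one, so $\tau M_\delta g=M_\delta(1_{I''}\tau g)$ on $I'$. Iterating over $k$ nested intervals proves (b).

For (c), choose an integer $j$ and a symbol $m_1$ with $(1+\xi^2)^jm_1m=1$ for large $|\xi|$. Then $\mathcal L^{-j}g$ differs from $m_1(\sqrt A)m(\sqrt A)g$ by a finite sum of eigenfunctions. By (b), it lies in $\mathcal D^\infty(I)$, and hence so does $g$. ∎

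**Lemma 4.10.** *Let $f$ be a nonzero linear combination of $f_1$ and $f_2$. If $\mathcal L^{-\beta}f$ is constant on $I$, then $a$ is smooth on $I\cap\{f'\ne0\}$.*

*Proof.* Lemma 4.9(c) gives $(af')'\in\mathcal D^\infty(I)$. On each interval where $f'\ne0$, this first yields $a\in H^1_{\rm loc}$. By (4.11), it then improves $a\in H^{2k-1}_{\rm loc}$ to $a\in H^{2k+1}_{\rm loc}$ for every $k$. ∎

We also need one property of $f_*$. Let $\xi=2^k$ and $E(t)=e^{i\xi t}$. For $\varphi\in W^{1,1}$ with compact support in an edge, integration by parts in every nonresonant term gives

$$\int f_*\varphi E=\frac1{2k^2}\int\varphi+O\big(\xi^{-1}\|\varphi'\|_{L^1}\big).\tag{4.12}$$

In particular, $f_*$ is $H^1$ on no interval.

To prove parts (i) and (ii) of Theorem 4.2, we argue by contradiction. The ratio $s=\tilde a/a$ is continuous on each edge, so after shrinking $I$ we may assume that $s\ne1$ throughout $I$. Equality of the solutions gives, for each source used,

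$$\tilde J=sJ\quad\text{on }I.\tag{4.13}$$

#### 4.4.2 Orders Below Two

*Proof of Theorem 4.2(i).* Let $\gamma=\beta-1\in(0,1)$.

*Step 1: the source $f_1$ gives $s\in W^{3,1}$ on a subinterval.* If its solution is constant on $I$, apply Lemma 4.10 to both coefficients. Otherwise, shrink $I$ so that $J\neq0$ and $\overline I$ lies in the interior of the edge.

Let $\chi$ be a smooth cutoff supported in the edge and equal to one on $I$. Since $A(\chi f_1)\in L^1$, we have

$$A\mathcal L^{-\gamma}(\chi f_1)=\mathcal L^{-\gamma}A(\chi f_1)\in L^1 .$$

Lemma 4.9(a) handles $(1-\chi)f_1$, and therefore $\tau q\in L^1_{\rm loc}(I)$. Also $\tau p=q-p$ is bounded. Because $1/a\in W^{1,1}$, both $p$ and $q$ belong to $W^{2,1}_{\rm loc}(I)$. By (2.1), $J\in W^{3,1}_{\rm loc}(I)$. The same holds for $\tilde J$, and hence for $s=\tilde J/J$.

*Step 2: high frequencies of the response to $f_*$.* From now on, $p$, $q$ and $J$ refer to $f_*$. We claim that, for $\chi\in W^{2,1}$ with compact support in $I$,

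$$\int q\chi E=\frac{\xi^{-2\gamma}}{2k^2}\Big(\int\chi a^{-\gamma}+o(1)\Big)\qquad(k\to\infty).\tag{4.14}$$

Let $y=(\lambda+A)^{-1}f_*$ with $\lambda\ge1$. Contractivity gives $|y|\le C/\lambda$ and $|(ay')'|\le C$. The mean value theorem on intervals of length comparable to $\lambda^{-1/2}$ then gives $|ay'|\le C\lambda^{-1/2}$. In particular, $y$ is bounded in $W^{2,1}$ uniformly in $\lambda$. Two integrations by parts show that

$$\mathcal E_\lambda:=\int y\chi E-\frac1{2k^2}\int\frac{\chi}{a\xi^2+\lambda}=O(\xi^{-2}).$$

For a second bound, put $\varphi=\chi/(a\xi^2+\lambda)$. Testing the equation for $y$ against $\varphi E$ gives

$$\int f_*\varphi E=\int y\chi E+\int ay'\varphi'E-i\xi\int y\,(a\varphi)'E .$$

Since $\|\varphi'\|_{L^1}+\|(a\varphi)'\|_{L^1}\le C/(\xi^2+\lambda)$, (4.12) implies

$$|\mathcal E_\lambda|\le C\,\frac{\lambda^{-1/2}+\xi\lambda^{-1}+\xi^{-1}}{\xi^2+\lambda}.$$

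Use the first bound for $\lambda\le\xi^{3/2}$ and the second for larger $\lambda$. This gives

$$\int|\mathcal E_\lambda|\,\nu(d\lambda)\le C\xi^{-2\gamma}\big(\xi^{-(1-\gamma)/2}+\xi^{-1/2}\big)=o(k^{-2}\xi^{-2\gamma}).$$

Now (4.14) follows from (2.2).

*Step 3: comparison of the fluxes.* For compactly supported $\chi\in W^{3,1}(I)$, (2.1) gives

$$i\xi\int J\chi E=\int(q\chi-p\chi-J\chi')E .$$

The term containing $p$ is $O(\xi^{-2})$. The same identity applied to $\chi'$ shows that the last term is $O(\xi^{-1-2\gamma}+\xi^{-2})$. Hence

$$2ik^2\xi^{1+2\gamma}\int J\chi E\longrightarrow\int\chi a^{-\gamma}.$$

Apply this to $\tilde J$ with a smooth test function $\chi$, and to $J$ with $s\chi$, which Step 1 permits. By (4.13), $\tilde a^{-\gamma}=sa^{-\gamma}$. Thus $s^\beta=1$, a contradiction. ∎

#### 4.4.3 Orders Two and Above

Let $J_j$ and $Q_j$ be the fluxes for the source $f_j$, $j=1,2$. Since $\beta\ge2$, we have $Q_j\in H^1$ and $J_j\in H^2$ on each edge. Define

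$$W=J_1J_2'-J_2J_1',\qquad Y=J_2Q_1-J_1Q_2 .$$

By (2.1) and (4.13),

$$W'=Y/a,\qquad \tilde W'=\tilde Y/(sa),\qquad \tilde W=s^2W.\tag{4.15}$$

*Proof of Theorem 4.2(ii).* We first show that, on some subinterval, either both coefficients are smooth or $s$ is constant.

If a nontrivial linear combination of $J_1$ and $J_2$ vanishes on a subinterval, Lemma 4.10 gives the first alternative. Otherwise, we can shrink $I$ so that $J_1W\ne0$. Then $s=\tilde J_1/J_1$ is $C^1$. If it is not constant, shrink $I$ again so that $s'\ne0$. Differentiating the last identity in (4.15) gives

$$a=\frac{\tilde Y-s^3Y}{2s^2s'W}.\tag{4.16}$$

Suppose that $a,\tilde a\in H^n_{\rm loc}(I)$ for some $n\ge0$, and let $k=\lceil n/2\rceil$. By (4.11) and Lemma 4.9(b), the functions $\mathcal L^{-b}f_j$ lie in $H^{2k}_{\rm loc}(I)$ for all $b\ge0$. The derivatives of $J_j$ and $Q_j$ are differences of such functions, so $J_j,Q_j\in H^{n+1}_{\rm loc}$. Then (2.1) gives $J_j\in H^{n+2}_{\rm loc}$.

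The same holds for the second coefficient. Hence $s$, $s'$, $W$, $Y$ and $\tilde Y$ all lie in $H^{n+1}_{\rm loc}$. By (4.16), so do $a$ and $\tilde a=sa$. By induction, both coefficients are smooth.

The source $f_*$ now excludes each alternative.

If $s$ is constant on $I$, Lemma 4.9(a) lets us replace $\tilde A$ by $sA$. Equality of the solutions then gives $m(\sqrt A)f_*\in\mathcal D^\infty(I)$, where

$$m(\xi)=(1+\xi^2)^{-\beta}-(1+s\xi^2)^{-\beta}.$$

This symbol is elliptic because $s\ne1$. Lemma 4.9(c) yields $f_*\in H^1_{\rm loc}(I)$, contradicting (4.12).

If both coefficients are smooth, extend them from an interval $I'\Subset I$ to smooth positive functions on a circle, and extend $f_*|_{I'}$ by zero. By Lemma 4.9(a), the function $(\mathcal L^{-\beta}-\tilde{\mathcal L}^{-\beta})f_*$, formed on the circle, is smooth on $I'$. By Seeley's theorem [20], $\mathcal L^{-\beta}$ is a classical pseudodifferential operator with principal symbol $a^{-\beta}|\xi|^{-2\beta}$, and similarly for $\tilde{\mathcal L}^{-\beta}$. Their difference is elliptic over $I'$. Therefore $f_*$ is smooth on $I'$, again contradicting (4.12). ∎

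*Proof of Theorem 4.2(iii).* Suppose that the solutions for $f_1$ and $f_2$ agree on the tree $\Gamma$. For $\beta=2$,

$$J_j+Q_j=S(f_j-p_j)=:F_j,$$

which is determined by the data. Thus $W'=p_2'F_1-p_1'F_2=\tilde W'$, and $W-\tilde W$ is constant on each edge.

The fluxes $J_j$ are conserved at the vertices, and the functions $J_j'=p_j-q_j$ are continuous there. Hence $W$ and $\tilde W$ are conserved at the vertices too. On a tree, a conserved edgewise constant flow is zero. By (4.15), $(1-s^2)W=0$.

If $W$ vanished on an interval, a nontrivial combination of $p_1$ and $p_2$ would be constant on a subinterval. Applying the differential operator $\mathcal L^2$ would make the same combination of $t$ and $t^2$ constant there, which is impossible. Thus $s=1$ on a dense set, and everywhere by edgewise continuity. ∎

## 5 Conclusions

Well-posedness of the Bayesian problem holds regardless of the source, but identifiability for $\beta>1$ depends sharply on the source and on the graph. For trees, edgewise absolutely continuous coefficients and $1<\beta\le2$, we have characterized all bounded single determining sources and found the exact number of sources required. On arbitrary compact metric graphs, three explicit sources suffice for every $\beta>1$, independently of the size and topology of the graph.

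Several questions are not settled here.

1. For $\beta>2$ on a tree with a branching vertex, our results show only that $N(\Gamma,\beta)\in\{2,3\}$.
2. We make no uniqueness claim for monotone sources at orders $\beta>2$ other than $3$.
3. Our lower bound does not cover graphs with cycles, or coefficients required to be continuous at branching vertices.
4. Theorem 4.2 is qualitative. A stability estimate for it would be the first step toward posterior contraction rates on general graphs.
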